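# Enumeration of Minimal Hitting Sets Parameterized by Treewidth, in Place

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kenig and Mizrahi enumerate the minimal hitting sets of a hypergraph of incidence treewidth $w$ using tables of size exponential in $w$. We ask whether this memory is needed for a delay that is single-exponential in $w$, and show that almost none of it is. Given an $n$-vertex hypergraph and a width-$w$ tree decomposition of its incidence graph, as a read-only input of length $N$, we enumerate the minimal hitting sets with delay $3^wN^{O(1)}$, no preprocessing, and $n+O(w+\log N)$ bits of memory. Of these, $n$ bits hold the current solution. For minimal dominating sets the base is $4$. In contrast, answering one extendability query of Kenig and Mizrahi in $O(w+\log N)$ bits would imply $\mathsf L=\mathsf{NL}$.

## 1 Introduction

A *transversal*, or *hitting set*, of a hypergraph $\mathcal H$ is a set of vertices that meets all of its hyperedges. Listing the inclusion-minimal transversals is the problem Trans-Enum. It underlies the discovery of keys and dependencies, and the enumeration of database repairs (see [11, 13]). Listing the minimal dominating sets of a graph, Dom-Enum, is a special case. Since the output may be exponentially long, algorithms are compared by their *delay*: the longest time spent before the first solution, between two solutions, or after the last one.

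Suppose that $\mathcal H$ has $n$ vertices and $m$ hyperedges, and that its incidence graph has treewidth $w$. Eiter, Gottlob and Makino [9] obtained a delay that is polynomial for every fixed $w$. Kenig and Mizrahi [13] obtained delay $O((n+m)w)$, after $O((n+m)w5^{2w})$ preprocessing time, in space $O((n+m)5^{2w})$. Their algorithm is a backtrack search that consults a precomputed table at every step.

In this paper we ask whether exponential memory is inherent in a single-exponential dependence on $w$. For decision problems such as SAT and 3-Coloring, it is conjectured to be [1, 15]. The general ways of avoiding the tables take time $N^{O(w)}$ with $O(w\log N)$ bits, or time $2^{O(w^2)}N^{O(1)}$ with polynomial space (see [15, Section 1]). Applied inside a backtrack search, these give the best delays in terms of $w$ that we know of in polynomial space. The polynomial-space algorithm of Bartier, Defrain and Mc Inerney [5] is fixed-parameter only when the size of the hyperedges is a second parameter.

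We show that single-exponential delay is possible with only $O(w+\log N)$ bits beyond the current solution.

**Overview of approach, and new techniques.** We replace backtracking by the *reverse search* of Avis and Fukuda [3], which walks along a tree whose nodes are complete solutions. To obtain the parent of a solution, we erase its part below one bag and put a canonical *filling* in its place. Exchange followed by greedy completion is classical in enumeration [12, 14], and replacing a piece that has a small boundary is familiar from kernelization [6]. Two further ideas remove the tables.

First, the filling is specified by constraints of the forms "hit this set" and "miss this set", and their feasibility is checked by inspecting a single set. Minimality is never imposed as a constraint. It follows from the way the constraints are chosen.

Second, we choose the canonical filling so that the two branches of every join node are independent. Kenig and Mizrahi make branches disjoint by copying the elements of the bag and tabulating the compatible labels of the copies. We also split each shared hyperedge between the branches, but we commit greedily to one split. Any bit of a filling can then be found by walking down one path of the decomposition, with no stack.

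Our main results follow. The input is always read-only, and $N$ denotes its length.

**Theorem 1.** *Let $\mathcal H$ be an $n$-vertex hypergraph, given with a tree decomposition of width $w$ of its incidence graph.*

1. *The minimal transversals of $\mathcal H$ can be enumerated with delay $3^wN^{O(1)}$, no preprocessing, and $n+O(w+\log N)$ bits of memory.*
2. *With read-only access to the previous solution, and one bit carried from each output to the next, the same delay is achieved with $O(w+\log N)$ bits of memory.*

**Corollary 2.** *Both statements hold for the minimal dominating sets of an $n$-vertex graph given with a tree decomposition of width $w$, with delay $4^wN^{O(1)}$.*

Our delay is exponential in $w$, whereas that of [13] is not. Item 2 below combines the two algorithms. Item 3 places duality testing in $\mathsf L$ when a decomposition of logarithmic width is given. For general hypergraphs, Gottlob [11] proved a bound of $O(\log^2N)$ space.

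**Corollary 3.**

1. *If no decomposition is given, Trans-Enum can be solved in polynomial space with delay $2^{O(w)}N^{O(1)}$, where $w$ is the incidence treewidth.*
2. *For every fixed $\varepsilon>0$, given a decomposition of width $w$, Trans-Enum can be solved with delay $O((n+m)w)+2^{O(w)}$, using $O(N^{1+\varepsilon})$ preprocessing time and words of memory.*
3. *Given a decomposition of width $w$ and a list of minimal transversals, $O(w+\log N)$ bits suffice to print a minimal transversal missing from the list, or to report that there is none.*

The freedom to choose the order of the solutions matters. In Appendix D we show that the extendability test of [13] cannot be performed in $O(w+\log N)$ bits unless $\mathsf L=\mathsf{NL}$. Neither can the computation of the lexicographic successor of a solution, for a given vertex order. We also show that the term $n$ in Theorem 1(1) is nearly optimal.

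**Relation to meta-theorems.** For fixed $w$, formulas of monadic second-order logic (MSO) can be evaluated in logarithmic space [10], and their solutions can be enumerated with linear delay [2, 4]. The constants depend on $w$, and these results do not give the bounds above. An extension of Theorem 1 to the minimal solutions of all monotone MSO properties would refute a conjecture of Pilipczuk and Wrochna [15] (Appendix D).

**Organization.** Section 2 fixes notation, and Section 3 reduces Dom-Enum to Trans-Enum. Section 4 defines the tree of solutions, Section 5 computes fillings, and Section 6 analyzes the traversal. Section 7 concludes. Deferred proofs and the lower bounds appear in the Appendix.

## 2 Preliminaries and Notation

A hypergraph $\mathcal H=(V,\mathcal E)$ has non-empty hyperedges, which may be repeated. We write $\mathrm{Tr}(\mathcal H)$ for its set of minimal transversals. A hyperedge $e$ is *private* to $x\in X$ if $X\cap e=\{x\}$. A transversal is minimal exactly when each of its vertices has a private hyperedge. The *incidence graph* has vertex set $V\cup\mathcal E$, and joins $x$ to $e$ whenever $x\in e$.

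A *tree decomposition* (TD) of a graph is a rooted tree $\mathcal T$ with a *bag* $\chi(u)$ at each node $u$. The two ends of every edge share a bag, and the bags containing any one vertex form a non-empty subtree. The *width* is $\max_u|\chi(u)|-1$. A TD is given by its parent pointers and bags.

A TD is *nice* if its root $r$ and its leaves have empty bags, and every non-leaf node $u$ is of one of three types:

- *Introduce:* one child $t$, and $\chi(u)$ is $\chi(t)$ with one element added.
- *Forget:* one child $t$, and $\chi(u)$ is $\chi(t)$ with one element removed.
- *Join:* a left child $u_0$ and a right child $u_1$, both with bag $\chi(u)$.

**Proposition 4.** *A TD can be converted in logarithmic space into a nice TD in which every bag is a subset of an original bag.*

The bits of this nice TD can be recomputed on demand. We therefore assume that $(\mathcal T,\chi)$ is a nice TD of the incidence graph. For a node $u$ with subtree $\mathcal T_u$, we use the following notation:

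- $V_u$ is the set of vertices of $\mathcal H$ that occur in the bags of $\mathcal T_u$.
- $B_u=V\cap\chi(u)$ is the set of *bag vertices*, and $A_u=V_u\setminus B_u$ is the set of *inner vertices*.
- $\mathcal E_u$ is the set of *inner hyperedges*, which occur in the bags of $\mathcal T_u$ but not in $\chi(u)$.

Every vertex is forgotten at exactly one node, and $A_u$ consists of the vertices forgotten in $\mathcal T_u$.

**Proposition 5.** *For every node $u$:*

1. *Inner vertices and inner hyperedges of $u$ occur only in bags of proper descendants of $u$.*
2. *Every $e\in\mathcal E_u$ is contained in $V_u$.*
3. *Every hyperedge that meets $A_u$ belongs to $\mathcal E_u\cup\chi(u)$.*
4. *If $u$ is a join node, then $V_{u_0}\cap V_{u_1}=B_u$.*

We call a procedure *light* if it runs in time $N^{O(1)}$ with $O(w+\log N)$ bits of memory, where the constants do not depend on $w$. Vertex sets are passed to procedures as membership tests. A nesting of light procedures to constant depth is light. In particular, it is light to test whether a set is a minimal transversal, or whether two sets are equal.

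## 3 From Dom-Enum to Trans-Enum

We analyze both problems through one quantity. For $B\subseteq B_u$, let $m_u(B)$ be the number of hyperedges in $\chi(u)$ that are disjoint from $B$, and put

$$\kappa=\max_u\sum_{B\subseteq B_u}3^{m_u(B)}.$$

Clearly $\kappa\le 3^{w+1}$. Our algorithm has delay $\kappa N^{O(1)}$.

The minimal dominating sets of a graph $G$ are the minimal transversals of the hypergraph $\mathcal H_G$ that has, for each vertex $v$, the closed neighborhood $e_v$ of $v$ as a hyperedge.

**Lemma 6.** *A TD of $G$ of width $w$ can be converted in logarithmic space into a nice TD of the incidence graph of $\mathcal H_G$, with width at most $2w+1$ and $\kappa\le4^{w+1}$.*

*Proof.* Replace each bag $\beta$ by $\{v,e_v:v\in\beta\}$. This is a TD of the incidence graph, because $x\in e_v$ means that $x$ and $v$ are equal or adjacent. Now apply Proposition 4.

Consider a resulting bag that comes from $\beta$. The sum defining $\kappa$ counts the ways to choose $B$ and to give one of three symbols to each bag hyperedge disjoint from $B$. If $v\in B$, then $e_v$ receives no symbol. So a choice is determined by one of four values for each $v\in\beta$: either "$v\in B$", or the symbol of $e_v$ (the first symbol, if it has none). ∎

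## 4 Overview of Algorithm

We identify a bag vertex $x$ with the set $\{x\}$, so that every element of a bag can be hit or missed.

**Definition 7 (Labeling; consistent set).** A *labeling* of $u$ is a map $\varphi:\chi(u)\to\{\mathsf{hit},\mathsf{miss},\mathsf{free}\}$ that gives no vertex the label $\mathsf{free}$. A set $Y\subseteq V_u$ is *consistent* with $\varphi$ if it hits all hyperedges of $\mathcal E_u$, hits all elements labeled $\mathsf{hit}$, and misses all elements labeled $\mathsf{miss}$. We write $\mathcal S(u,\varphi)$ for the family of consistent sets, and call $\varphi$ *feasible* if this family is non-empty.

Let $W(u,\varphi)$ be $V_u$ minus the union of the elements labeled $\mathsf{miss}$. Every consistent set lies in $W(u,\varphi)$, and

$$Y\in\mathcal S(u,\varphi)\ \text{ and }\ Y\subseteq Y'\subseteq W(u,\varphi)\quad\Longrightarrow\quad Y'\in\mathcal S(u,\varphi).\tag{1}$$

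Hence $\varphi$ is feasible if and only if $W(u,\varphi)$ is consistent. This test is light.

### 4.1 Ordering Solutions for Enumeration

We attach to each node a list of vertex sets, called *probes*. A node that forgets a vertex $x$ has the single probe $\{x\}$. A join node $u$ has the probes $e\cap V_{u_1}$, for the hyperedges $e\in\chi(u)$ in input order. Other nodes have none.

List the probes of $\mathcal T_u$ in preorder, taking left children first. The *signature* $\mathrm{sig}_u(Y)$ is the bit string that has a $1$ for each probe that $Y$ hits and a $0$ for each probe that it misses. We compare signatures lexicographically. They are used only in the analysis and are never stored.

The sets in $\mathcal S(u,\varphi)$ agree on $B_u$, and each vertex of $A_u$ has its own probe. So distinct consistent sets have distinct signatures, and a consistent proper subset has a smaller signature.

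**Definition 8 (Filling).** For a feasible $\varphi$, let $\mathrm{fill}(u,\varphi)$ be the set in $\mathcal S(u,\varphi)$ with the smallest signature $\mathrm{sig}_u$.

At the root, the consistent sets are exactly the transversals. So $X_0=\mathrm{fill}(r,\emptyset)$ is a minimal transversal. It will be the root of the tree of solutions.

### 4.2 The Parent Procedure

Let $X\in\mathrm{Tr}(\mathcal H)$. A hyperedge $e\in\chi(u)$ is *released* at $u$ if $u$ is the left child of a join node $q$, and $X\cap e$ contains both a vertex in $V_q$ and a vertex outside $V_q$. This notion serves only to lower the base of the exponent.

**Definition 9 (Induced labeling).** The labeling $\lambda_u(X)$ gives a bag vertex the label $\mathsf{hit}$ if it is in $X$, and $\mathsf{miss}$ otherwise. It gives a hyperedge $e\in\chi(u)$ the label

- $\mathsf{hit}$, if $X\cap e\subseteq A_u$;
- $\mathsf{miss}$, if $X\cap e\cap V_u=\emptyset$ and $e$ is not released at $u$;
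- $\mathsf{free}$, in all other cases.

The first two cases are exclusive because $X\cap e\neq\emptyset$. By Proposition 5(2), the set $X\cap V_u$ is consistent with $\lambda_u(X)$, so this labeling is feasible. We say that $X$ is *settled* at $u$ if $X\cap V_u=\mathrm{fill}(u,\lambda_u(X))$.

We define $\mathrm{Refill}(X,u)$ in two steps. First form

$$R=(X\setminus V_u)\cup\mathrm{fill}(u,\lambda_u(X)).$$

Then go through the vertices of $R\cap B_u$ in input order, and delete each one whose deletion leaves a transversal.

**Lemma 10.** *Let $X\in\mathrm{Tr}(\mathcal H)$ and $X'=\mathrm{Refill}(X,u)$. Then $X'\in\mathrm{Tr}(\mathcal H)$ and $X'\setminus V_u=X\setminus V_u$. If $X$ is not settled at $u$, then $\mathrm{sig}_r(X')<\mathrm{sig}_r(X)$.*

The proof is in Appendix B. The $\mathsf{miss}$ labels protect the private hyperedges of the vertices outside $V_u$, so none of these vertices becomes redundant.

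A solution $X\ne X_0$ is settled at every leaf, and is not settled at $r$. So there is a node at which it is not settled, while it is settled at all children of that node. We call the first such node, in a fixed order, the *pivot* $\mathrm{piv}(X)$, and set

$$\mathrm{Parent}(X)=\mathrm{Refill}(X,\mathrm{piv}(X)).$$

By Lemma 10, this relation arranges $\mathrm{Tr}(\mathcal H)$ into a tree rooted at $X_0$.

### 4.3 Generating the Children

For a non-leaf node $u$, let $O_u$ be the set of vertices of $V_u$ that lie in $V_t$ for no child $t$. It consists of the introduced vertex if $u$ introduces a vertex, and is empty otherwise. A *code* at $u$ consists of a set $O\subseteq O_u$ and one labeling $\varphi_t$ for each child $t$. The *code of $X$ at $u$* consists of $X\cap O_u$ and the labelings $\lambda_t(X)$.

**Lemma 11.** *For every non-leaf node $u$ and every $Z\subseteq V\setminus V_u$, there is a list $\mathcal C(u,Z)$ of at most $2\kappa$ distinct codes that contains the code at $u$ of every $X\in\mathrm{Tr}(\mathcal H)$ with $X\setminus V_u=Z$. Producing the first entry of this list, or the next one, is light.*

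The proof is in Appendix B. For $J\in\mathrm{Tr}(\mathcal H)$, a *move* of $J$ is a pair $(u,c)$ with $c\in\mathcal C(u,J\setminus V_u)$. Moves are ordered by node, and then by position in the list. If $c=(O,(\varphi_t)_t)$ and all its labelings are feasible, put

$$J[u,c]=(J\setminus V_u)\ \cup\ O\ \cup\ \bigcup_t\mathrm{fill}(t,\varphi_t).$$

For $X\ne X_0$, let $\mu(X)$ be the pair formed by $\mathrm{piv}(X)$ and the code of $X$ at that node. A move $(u,c)$ of $J$ is *valid* if $X=J[u,c]$ is defined, is a minimal transversal other than $X_0$, and satisfies $\mu(X)=(u,c)$ and $\mathrm{Parent}(X)=J$.

**Lemma 12.** *The map $(u,c)\mapsto J[u,c]$ is a bijection from the valid moves of $J$ to the children of $J$.*

*Proof.* A valid move yields a child $X$, and it can be recovered from $X$ as $\mu(X)$. Conversely, let $X$ be a child of $J$, and let $(u,c)=\mu(X)$. By Lemma 10 we have $X\setminus V_u=J\setminus V_u$, so $(u,c)$ is a move of $J$ by Lemma 11. Since $X$ is settled at each child $t$ of $u$, we have $X\cap V_t=\mathrm{fill}(t,\lambda_t(X))$. Hence $J[u,c]=X$, and the move is valid. ∎

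**Example 13.** Take the hyperedges $\{a,b\}$, $e=\{a,c\}$ and $\{c,d\}$. Let $u$ be a join node with bag $\{e\}$. Below it, $V_{u_0}=\{a,b\}$ and $V_{u_1}=\{c,d\}$, and the nodes $u_0$ and $u_1$ forget $a$ and $c$. The probes are $\{c\},\{a\},\{b\},\{c\},\{d\}$.

The solutions $X_0=\{a,d\}$, $\{b,c\}$ and $\{a,c\}$ have signatures $01001$, $10110$ and $11010$. The solution $\{b,c\}$ has pivot $u$, where its code labels $e$ with $(\mathsf{miss},\mathsf{hit})$, and its parent is $X_0$. The solution $\{a,c\}$ labels $e$ as $\mathsf{free}$ at $u_0$. The filling there is $\{b\}$, so refilling at $u_0$ gives $\{b,c\}$.

## 5 Computing Fillings Without Tables

A labeling can be pushed from a node to its children, without first computing the filling of either child.

**Lemma 14.** *There is a light procedure that takes a non-leaf node $u$ and a feasible labeling $\varphi$, and returns for each child $t$ a feasible labeling $\varphi_t$ such that $\mathrm{fill}(u,\varphi)\cap V_t=\mathrm{fill}(t,\varphi_t)$.*

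*Proof.* Introduce and forget nodes are treated in Appendix C. Let $u$ be a join node. Let $e_1,\dots,e_k$ be the hyperedges in its bag, and let $P_i=e_i\cap V_{u_1}$ be its probes.

Start with $W_0=W(u,\varphi)$. For $i=1,\dots,k$, test whether $W_{i-1}\setminus P_i$ is consistent with $\varphi$. If it is, set $W_i=W_{i-1}\setminus P_i$ and say that $e_i$ is *sent left*. Otherwise set $W_i=W_{i-1}$ and say that $e_i$ is *sent right*. Each $W_i$ is described by $\varphi$ and $i$ further bits, so this procedure is light. A hyperedge labeled $\mathsf{miss}$ is always sent left, because removing its probe changes nothing.

Let $\mathcal S^*$ be the family of consistent subsets of $W_k$. It contains $W_k$. We claim that it also contains $\mathrm{fill}(u,\varphi)$.

By (1), if $e_i$ is sent right, then every consistent subset of $W_{i-1}$ hits $P_i$. So all members of $\mathcal S^*$ have the same first $k$ signature bits: bit $i$ is $0$ exactly when $e_i$ is sent left. Now let $Y$ be a consistent set outside $\mathcal S^*$, and let $i\ge1$ be the least index with $Y\not\subseteq W_i$. Since $Y\subseteq W_{i-1}$, its first $i-1$ bits are these same bits. Moreover $e_i$ is sent left and $Y$ hits $P_i$. So $Y$ has a larger signature than $W_k$, which proves the claim.

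Let both children inherit the labels of the bag vertices. For a bag hyperedge $e$, put

$$(\varphi_{u_0}(e),\varphi_{u_1}(e))=\begin{cases}(\varphi(e),\ \mathsf{miss})&\text{if $e$ is sent left,}\\ (\mathsf{free},\ \mathsf{hit})&\text{if $e$ is sent right.}\end{cases}$$

We show that $Y\mapsto(Y\cap V_{u_0},\,Y\cap V_{u_1})$ is a bijection from $\mathcal S^*$ to $\mathcal S(u_0,\varphi_{u_0})\times\mathcal S(u_1,\varphi_{u_1})$. It is injective because $V_u=V_{u_0}\cup V_{u_1}$.

Let $Y\in\mathcal S^*$ and $Y_j=Y\cap V_{u_j}$. By Proposition 5(2), $Y_j$ hits every hyperedge of $\mathcal E_{u_j}$. If $e$ is sent right, then $Y_1$ hits $e$. If $e$ is sent left, then $Y_1$ misses $e$, so $Y_0\cap e=Y\cap e$ and $Y_0$ obeys $\varphi(e)$. Thus both parts are consistent.

Conversely, let $Y_0$ and $Y_1$ be consistent with the two labelings, and let $Y=Y_0\cup Y_1$. They agree on $B_u$, so $Y\cap V_{u_j}=Y_j$ by Proposition 5(4). The set $Y$ hits all of $\mathcal E_u=\mathcal E_{u_0}\cup\mathcal E_{u_1}$. It hits every hyperedge sent right, and no such hyperedge is labeled $\mathsf{miss}$. If $e$ is sent left, then $Y$ misses its probe, and $Y\cap e=Y_0\cap e$ obeys $\varphi(e)$. So $Y\in\mathcal S^*$.

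In particular, both labelings are feasible. On $\mathcal S^*$, the signature $\mathrm{sig}_u(Y)$ consists of $k$ fixed bits, followed by $\mathrm{sig}_{u_0}(Y_0)$ and then $\mathrm{sig}_{u_1}(Y_1)$. It is smallest when each of the two parts is smallest. ∎

**Corollary 15.** *Given $u$, a feasible $\varphi$ and $x\in V_u$, it is light to decide whether $x\in\mathrm{fill}(u,\varphi)$.*

*Proof.* If $x\in B_u$, read its label. Otherwise, choose a child $t$ with $x\in V_t$, overwrite $(u,\varphi)$ with $(t,\varphi_t)$, and repeat. Only the current pair is stored, and there are polynomially many steps. ∎

## 6 Correctness and Analysis of the Enumeration Algorithm

The algorithm traverses the tree of solutions depth-first. Following the alternating output method of Uno [16], it prints a solution of even depth on entering it, and one of odd depth on leaving it. The bit $d$ holds the parity of the depth.

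```
Algorithm EnumTr
  X ← X₀;  d ← 0;  mode ← enter
  loop
    if (mode, d) is (enter, 0) or (leave, 1) then print X
    if mode = enter then
        if X has a valid move then
            X ← X[u,c] for the first valid move (u,c);  d ← 1 − d
        else mode ← leave
    else
        if X = X₀ then halt
        μ ← μ(X);  X ← Parent(X)
        if X has a valid move after μ then
            X ← X[u,c] for the first such move (u,c);  mode ← enter
        else d ← 1 − d
```

*Proof of Theorem 1 and Corollary 2.* By Lemmas 10 and 12, the algorithm enters and leaves every minimal transversal exactly once. So it prints each of them exactly once.

*Delay.* An iteration that does not print starts in state $(\text{enter},1)$ or $(\text{leave},0)$. It either halts, or leads to state $(\text{enter},0)$ or $(\text{leave},1)$. Hence at most two iterations separate consecutive outputs.

Computing $\lambda_u(X)$ is light, and the result occupies $O(w)$ bits. By Corollary 15, it is therefore light to test whether $X$ is settled at $u$, and to compute $\mu(X)$. The set $\mathrm{Parent}(X)$ is described, relative to $X$, by the pivot, its labeling, and the deleted bag vertices. Computing this description is light, and so is testing membership in the set it describes. Testing the validity of a move nests these procedures to constant depth, and is light as well.

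An iteration scans at most $2\kappa$ moves for each node of $\mathcal T$. So the delay is $\kappa N^{O(1)}$. We have $\kappa\le3^{w+1}$ in general, and $\kappa\le4^{w+1}$ in the setting of Lemma 6.

*Memory.* Every assignment to $X$ leaves it unchanged outside one set $V_u$. The new content of $V_u$ has a description of $O(w+\log N)$ bits. From this description, Corollary 15 computes each new bit without reading $X$. So we may first compute the description, and then overwrite $X$ in a single array of $n$ bits. This proves item 1.

For item 2, carry the bit $d$ from one output to the next. At the time of printing, $d$ determines the mode. At most four assignments to $X$ occur before the next output, and we store their descriptions instead of performing them. To test membership of a vertex $x$, use the latest description whose set $V_u$ contains $x$. If there is none, read the previous solution. ∎

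*Proof of Corollary 3.* For item 1, the approximation algorithm of Robertson and Seymour finds a TD of width at most $4w+4$ in time $2^{O(w)}N^{O(1)}$ [8, Section 7.6]. It recursively tries partitions of $O(w)$ vertices and computes minimum cuts, so it uses polynomial space. Now apply Theorem 1.

For item 2, if $w5^{2w}\le N^\varepsilon$, run the algorithm of [13], whose bounds are stated in Section 1. Otherwise $N=2^{O(w)}$, and Theorem 1 gives delay $2^{O(w)}$.

For item 3, the list is complete if and only if it contains $X_0$ and all children of each of its members. Run through its members and their moves, and compare each child with the list. The members are read from the input, so no array is needed. ∎

## 7 Conclusion

Given a tree decomposition, minimal hitting sets and minimal dominating sets can be listed with single-exponential delay while storing only the current solution and $O(w+\log N)$ further bits. We have not optimized the polynomial factor in the delay. We leave open whether the carried bit in Theorem 1(2) can be removed, and whether the same memory suffices when $w$ is the clique-width of the incidence graph.

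# Appendix

## A Proofs from Section 2

*Proof of Proposition 4.* The usual construction runs in four passes.

1. Add an empty bag above the root and below every leaf.
2. Replace each node that has $k\ge2$ children by a binary comb with $k$ leaves, all of whose nodes carry its bag. Attach one of the original children to each leaf of the comb.
3. Wherever a node $u$ has a single child $t$, subdivide the tree edge so that the elements of $\chi(u)\setminus\chi(t)$ are removed one at a time, and those of $\chi(t)\setminus\chi(u)$ are then added one at a time.
4. Suppress every node whose only child has the same bag.

In each pass, a new node is named by an old node and a counter. Its parent and its bag are found with a constant number of pointers. A composition of four logarithmic-space passes runs in logarithmic space. ∎

*Proof of Proposition 5.* The bags containing an inner element form a connected set that meets $\mathcal T_u$ and avoids $u$. This gives item 1. If $x\in e$, then $x$ and $e$ share a bag, and by item 1 this bag lies in $\mathcal T_u$ whenever one of them is inner. This gives items 2 and 3. A vertex that occurs in both subtrees of a join node also occurs in its bag, and the bag is shared by both children. This gives item 4. ∎

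## B Missing Details from Section 4

*Proof of Lemma 10.* Let $Y=\mathrm{fill}(u,\lambda_u(X))$ and $R=(X\setminus V_u)\cup Y$. The sets $R$ and $X$ differ only inside $A_u$.

*The set $R$ is a transversal.* If $X\cap e\not\subseteq A_u$, then $R$ still hits $e$. Otherwise $e$ meets $A_u$. By Proposition 5(3), it is then an inner hyperedge, or a bag hyperedge labeled $\mathsf{hit}$. In both cases $Y$ hits it.

*Each $z\in X\setminus V_u$ has a private hyperedge in $R$.* Choose $e$ with $X\cap e=\{z\}$. If $e$ misses $A_u$, then $R\cap e=\{z\}$. Otherwise $e\in\chi(u)$, because $z\notin V_u$ rules out $e\in\mathcal E_u$. The hyperedge $e$ is not released, since $|X\cap e|=1$. So it is labeled $\mathsf{miss}$, and again $R\cap e=\{z\}$.

*Each $y\in Y\cap A_u$ has a private hyperedge in $R$.* The set $Y\setminus\{y\}$ has a smaller signature than $Y$, so it is not consistent. Hence $Y\cap e=\{y\}$ for some hyperedge $e$ that is inner or is labeled $\mathsf{hit}$. In both cases $X\cap e\subseteq V_u$, so $R\cap e=\{y\}$.

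A vertex that survives the deletions in $B_u$ keeps its private hyperedges. A bag vertex that is not deleted has a private hyperedge at the time it is examined. So $X'\in\mathrm{Tr}(\mathcal H)$. The equality $X'\setminus V_u=X\setminus V_u$ holds by construction.

*The signature decreases.* Suppose that $X$ is not settled at $u$. Since $X'\subseteq R$, it suffices to show that $\mathrm{sig}_r(R)<\mathrm{sig}_r(X)$. The probes of $\mathcal T_u$ form a contiguous segment of the list of all probes, and they are subsets of $V_u$. On this segment, $R$ has the bits $\mathrm{sig}_u(Y)$, and $X$ has the strictly larger string $\mathrm{sig}_u(X\cap V_u)$. It remains to show that $R$ misses every earlier probe $P$ that $X$ misses.

This is clear if $P\cap A_u=\emptyset$, so assume that $P$ meets $A_u$. The probe $P$ belongs to a node $p\notin\mathcal T_u$. All vertices of $A_u$ are forgotten in $\mathcal T_u$, so $p$ is a join node. Thus $P=e\cap V_t$, where $t$ is the right child of $p$ and $e\in\chi(t)$.

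Since $V_t$ meets $A_u$, the subtrees $\mathcal T_t$ and $\mathcal T_u$ intersect. As $p\notin\mathcal T_u$, the node $t$ is $u$ or an ancestor of $u$. Proposition 5(1) gives $e\notin\mathcal E_u$, and Proposition 5(3) then gives $e\in\chi(u)$. Moreover,

$$X\cap e\cap V_u\subseteq X\cap P=\emptyset.$$

If $u$ is the left child of a join node $q$, then $t\ne u$, because $t$ is a right child. Then $V_q\subseteq V_t$, and so $X\cap e\cap V_q=\emptyset$. Therefore $e$ is not released at $u$, and it is labeled $\mathsf{miss}$. Both $Y$ and $X\setminus V_u$ miss $P$, and hence so does $R$. ∎

*Proof of Lemma 11.* Let $t$ be a child of $u$. We run through the at most two sets $O\subseteq O_u$, and through the sets $B\subseteq B_t$ of bag vertices to be labeled $\mathsf{hit}$.

If $B=X\cap B_t$, then every hyperedge of $\chi(t)$ that meets $B$ is $\mathsf{free}$ in $\lambda_t(X)$. At a join node this holds for both children. We therefore give these hyperedges the label $\mathsf{free}$, and it suffices to allow three options for each of the other $m_t(B)$ hyperedges.

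If $t$ is the only child, the options are the three labels. Suppose that $u$ is a join node, and that $e\in\chi(u)$ misses $B$. Then the non-empty set $X\cap e$ lies in the disjoint union of $Z$, $A_{u_0}$ and $A_{u_1}$. Definition 9 gives the following labels.

| $X\cap e$ meets $Z$ | meets $A_{u_0}$ | meets $A_{u_1}$ | label at $u_0$ | label at $u_1$ |
|---|---|---|---|---|
| no | yes | no | hit | miss |
| no | no | yes | miss | hit |
| no | yes | yes | free | free |
| yes | no | no | miss | miss |
| yes | yes | no | free | miss |
| yes | no | yes | free (released) | free |
| yes | yes | yes | free | free |

The first column is determined by $Z$, and each of its two values leaves three distinct pairs. Altogether there are at most $2\sum_B3^{m_t(B)}\le2\kappa$ codes, and they are distinct. They are generated by counters of $O(w)$ bits. ∎

## C Details and Proofs from Section 5

*Proof of Lemma 14, remaining cases.* Let $t$ be the only child of $u$. Each labeling below is computed by a light procedure.

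**Introduce a hyperedge $e$.** Let $\varphi_t$ be the restriction of $\varphi$. We have $V_u=V_t$ and $\mathcal E_u=\mathcal E_t$. The hyperedge $e$ occurs in no bag of $\mathcal T_t$, so it misses $A_t$ by Proposition 5(3). Whether a set in $\mathcal S(t,\varphi_t)$ hits $e$ therefore depends only on the labels of $B_t$. Since $\varphi$ is feasible, all these sets obey $\varphi(e)$. Thus $\mathcal S(u,\varphi)=\mathcal S(t,\varphi_t)$, and the signatures agree.

**Introduce a vertex $x$.** Here $x\notin V_t$, so $x$ lies in no inner hyperedge and in no probe of $\mathcal T_u$. If $\varphi(x)=\mathsf{miss}$, let $\varphi_t$ be the restriction of $\varphi$. The consistent sets are then unchanged. If $\varphi(x)=\mathsf{hit}$, also relabel as $\mathsf{free}$ every bag hyperedge that contains $x$. By feasibility, none of them was labeled $\mathsf{miss}$. So $Y\mapsto Y\setminus\{x\}$ is a bijection from $\mathcal S(u,\varphi)$ to $\mathcal S(t,\varphi_t)$, and it preserves signatures.

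**Forget a hyperedge $e$.** We have $V_u=V_t$ and $\mathcal E_u=\mathcal E_t\cup\{e\}$. Extend $\varphi$ by giving $e$ the label $\mathsf{hit}$. The consistent sets and their signatures are unchanged.

**Forget a vertex $x$.** The family $\mathcal S(u,\varphi)$ is the disjoint union of the families at $t$ for the two extensions of $\varphi$ to $x$. The signature $\mathrm{sig}_u(Y)$ is the bit recording whether $x\in Y$, followed by $\mathrm{sig}_t(Y)$. So we label $x$ with $\mathsf{miss}$ if that extension is feasible, and with $\mathsf{hit}$ otherwise. ∎

## D Lower Bounds and More Related Work

We use two known facts about 3-SAT, where the formula is given with a path decomposition of width $w$ of its incidence graph.

- It is $\mathsf{NL}$-hard under logarithmic-space reductions for $w=O(\log N)$ ([1]; see [15, Theorem 1 and Lemma 12]).
- If it can be solved in time $2^{O(w)}N^{O(1)}$ and polynomial space, then Longest Common Subsequence on $k$ strings can be solved in time $N^{f(k)}$ and space $f(k)N^{O(1)}$, for a computable $f$ [15, Theorem 2 and Lemma 12]. The *LCS conjecture* of [15] states that no such algorithm exists.

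As in [13], a *private neighbor* of $v\in D$ is a vertex outside $D$ whose only neighbor in $D$ is $v$. A dominating set $D$ is minimal exactly when each of its vertices has a private neighbor or has no neighbor in $D$.

**Theorem 16.** *Consider the following problems, each given with a path decomposition of width $w$, of the graph and of the incidence graph respectively.*

1. *Given a graph and a vertex $v$, is there a minimal dominating set that contains $v$ and in which $v$ has no private neighbor?*
2. *Given a hypergraph, an order on its vertices and a minimal transversal $S$, is there a minimal transversal whose characteristic vector is lexicographically larger than that of $S$?*

*If either can be solved in $O(w+\log N)$ bits, then $\mathsf L=\mathsf{NL}$. If either can be solved in time $2^{O(w)}N^{O(1)}$ and polynomial space, then the LCS conjecture is false.*

Problem 1 is the extendability query of [13] for the labeling that gives one vertex the label $\sigma_I$.

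*Proof.* We reduce 3-SAT to each problem in logarithmic space, keeping the width $O(w)$.

*Problem 1.* Create the following vertices:

- a vertex $v$, and two adjacent vertices $z,z'$;
- two adjacent literal vertices for each variable;
- for each clause $c$, a vertex $c$ adjacent to $z$;
- for each occurrence of a literal $\ell$ in a clause $c$, a vertex $p_{c,\ell}$ adjacent to $c$ and to the opposite literal $\bar\ell$;
- *guards*, all adjacent to $v$: one is also adjacent to $z$, one to each clause vertex, and one to both literals of each variable.

Given a satisfying assignment, let $D$ consist of $v$, $z$, the clause vertices and the true literals. This set is dominating. The vertex $z$ has the private neighbor $z'$, and each true literal has its opposite. Each clause $c$ has $p_{c,\ell}$, for a true literal $\ell$ of $c$. The vertex $v$ has no neighbor in $D$, so $D$ is minimal. Every guard is dominated twice, so $v$ has no private neighbor.

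Conversely, let $D$ be as in the problem. By minimality, $D$ contains no guard, and so every guard has a second neighbor in $D$. Hence $D$ contains $z$, all clause vertices, and at least one literal of each variable. For each variable, make one such literal true. A clause vertex $c$ is adjacent to $z\in D$, so it needs a private neighbor. This must be some $p_{c,\ell}$ with $\bar\ell\notin D$, and then $\ell$ is true.

For the decomposition, replace each variable by its two literals and its guard, and each clause by its vertex and its guard. Add $v$, $z$, $z'$ and the guard of $z$ to all bags. Place each $p_{c,\ell}$ in its own duplicate of a bag that contains its two neighbors. The width is at most $3w+7$.

*Problem 2.* We use the construction of Johnson, Yannakakis and Papadimitriou [12], and check its width. Join opposite literals, join each clause to its literals, and add a vertex $a$ adjacent to all others. View the edges as hyperedges. Order the clauses first, then $a$, and then the literals.

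The set $S$ of all vertices other than $a$ is a minimal transversal. Every other minimal transversal contains $a$, so it is larger than $S$ exactly when it contains all the clause vertices. Its complement is then a maximal independent set made of literals. Such sets are exactly the satisfying assignments.

For the decomposition, replace each variable by its two literals, add $a$ to all bags, and place each hyperedge in its own duplicate of a bag containing its ends. The width is at most $2w+3$. ∎

**Other monotone properties.** Following an idea of [14], call a set of literals *good* if it contains two opposite literals or meets every clause. This is a monotone MSO property of a structure whose width is $O(w)$. A minimal good set either is a pair of opposite literals, or contains no such pair and certifies satisfiability. If the formula has $k$ variables, then listing up to $k+1$ minimal good sets decides satisfiability. So an enumeration with delay $2^{O(w)}N^{O(1)}$ in polynomial space would refute the LCS conjecture.

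**The term $n$.** Let $w\ge2$ be even and divide $n$. Take $n/w$ disjoint groups of $w$ vertices, with all $(w/2+1)$-subsets of each group as hyperedges. The incidence treewidth is at most $w$, and the number of minimal transversals is

$$\binom{w}{w/2}^{n/w}\ \ge\ 2^{\,n(1-\log_2(w+1)/w)}.$$

A deterministic algorithm that cannot read its output must be in a different configuration after each solution. Its configurations therefore need at least $n(1-\log_2(w+1)/w)$ bits.

The model of Theorem 1(2), in which each solution is computed from its predecessor and a constant number of carried bits, was studied for circuit classes by Creignou, Durand and Vollmer [7]. They show that the set of all transversals can be enumerated with an $\mathsf{AC}^0$ successor function. That result does not concern minimal transversals.
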